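\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bino}{\mathrm{Bino}}

\title{A Short Proof of the Inefficiency of\\ Non-parametric Bootstrapping for Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Vaswani et al.\ (2018) that non-parametric bootstrapping (NPB) has near-linear regret in a two-armed bandit, even when pseudo-examples are added to its data. We give a proof that consists of one application of Markov's inequality and one union bound. It needs no auxiliary lemmas, and it yields the theorem with a better constant and for more horizons. The same proof covers up to $o(\log T)$ positive pseudo-examples, where $T$ is the horizon. A separate upper bound shows that the resulting rate $T^{1-\Theta(1/\log\log T)}$ is the true one in the original example.
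\end{abstract}

\section{Introduction}
\label{sec:introduction}
In a multi-armed bandit~\cite{lattimore}, an agent repeatedly chooses among \emph{arms} with unknown reward distributions and sees only the reward of the arm it chose. A good arm can look bad after a few unlucky pulls, so the agent must be willing to return to it. Thompson sampling achieves this by acting on a random draw from a posterior. \emph{Non-parametric bootstrapping} (NPB) instead acts on an estimate computed from resampled data, which is attractive when posteriors are hard to compute~\cite{eckles,osband}.

In its plain form, NPB fails for a simple reason. If the best arm first pays $0$, then every resample of its data has mean $0$, and the arm can be abandoned forever. This was observed by Osband and Van Roy~\cite[Section~3.1]{osband} and formalized by Kveton et al.~\cite[Lemma~1]{kveton}. Similar arguments apply to bootstrapped confidence bounds~\cite[Theorem~A.1]{hao} and to the multiplier bootstrap~\cite[Example~1]{wan}. These arguments break down once a positive \emph{pseudo-example} is added to the data, because the arm then has a chance of being pulled in every round.

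Vaswani et al.~\cite[Theorem~1]{vaswani} showed that the regret is nevertheless $\Omega(T^{1-\gamma})$ for every $\gamma\in(0,1)$. Theirs is the only proof of this result that we know of. It considers a history in which the best arm begins with logarithmically many zeros, and estimates how long NPB takes to leave that history. It uses (i) a Kullback--Leibler tail bound and an estimate of the divergence, (ii) a formula for the mean of a truncated geometric variable and an induction to bound it, (iii) a case analysis on the time at which the history is reached, and (iv) a calculation with the minimum of two competing terms.

In this work, we keep the unlucky history of~\cite{vaswani} and replace these four steps with two short ones (Section~\ref{sec:lb}). We show that the probability of leaving the history in any one round is below $1/(2T)$. NPB then likely does not leave it before the horizon, and no waiting time has to be studied. The regret can be read off from a single event, as in~\cite{osband,kveton}. The probability estimate is the exponential Markov inequality of Chernoff~\cite{chernoff}, with a base that is fixed by $\gamma$ instead of being optimized. Sections~\ref{sec:general} and~\ref{sec:ub} contain two complements, neither of which is used in the main proof.

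\section{Background}
Section~\ref{sec:framework} defines the bandit problem, and Section~\ref{sec:bb} defines the algorithm. Both follow~\cite{vaswani}.

\subsection{Bandits Framework}
\label{sec:framework}
There are two arms and $T$ rounds. Arm $1$ has Bernoulli rewards with unknown mean $\mu_1$. Arm $2$ always pays $\mu_2<\mu_1$, and the agent knows this value. If $r_t$ is the reward in round $t$ and $N_2$ is the total number of pulls of arm $2$, then the \emph{expected cumulative regret} is
\begin{align}
\E[R(T)] = T\mu_1-\sum_{t=1}^T \E[r_t] = (\mu_1-\mu_2)\,\E[N_2].
\label{eq:regret}
\end{align}
As is standard~\cite[Section~4.6]{lattimore}, we draw independent $\mathrm{Ber}(\mu_1)$ variables $Y_1,Y_2,\dots$ before the first round, and let the $i$-th pull of arm $1$ pay $Y_i$. Logarithms are natural unless a base is shown.

\subsection{Bootstrapping for Bandits}
\label{sec:bb}
NPB keeps a dataset for arm $1$. It initially holds $\alpha_0$ ones and $\beta_0$ zeros, where the integers $(\alpha_0,\beta_0)$ are the \emph{pseudo-counts}. Each reward observed from arm $1$ is appended to it. Suppose that at the start of a round it has $n$ entries, of which $a$ are ones. NPB samples $n$ entries with replacement and counts the ones among them. This count is
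\begin{align}
Z\sim\Bino(n,a/n), \quad\text{and arm $1$ is pulled if and only if}\quad Z\geq \mu_2 n.
\label{eq:npb}
\end{align}
Each round uses fresh randomness for resampling. Thus~\eqref{eq:npb} remains valid after conditioning on the past rounds and on the entire sequence $(Y_i)$.

\section{Non-parametric Bootstrapping}
We prove the lower bound in Section~\ref{sec:lb} and extend it to other means and pseudo-counts in Section~\ref{sec:general}. In Section~\ref{sec:ub}, we examine its tightness.

\subsection{Inefficiency of Non-parametric Bootstrapping}
\label{sec:lb}
The setting of Vaswani et al.\ is $\mu_1=1/2$, $\mu_2=1/4$ and $(\alpha_0,\beta_0)=(1,1)$. Their theorem states that $\E[R(T)]>T^{1-\gamma}/32$ for all $\gamma\in(0,1)$ and $T\geq\exp[\frac{2}{\gamma}\exp(\frac{80}{\gamma})]$. Since $256<e^{80}$, it is contained in the following statement.

\begin{theorem}
\label{thm:lb}
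Let $\mu_1=1/2$, $\mu_2=1/4$ and $(\alpha_0,\beta_0)=(1,1)$. For every $\gamma\in(0,1)$ and every horizon $T\geq\exp(256^{1/\gamma})$, the regret of NPB satisfies
\[
\E[R(T)]\geq\frac{T^{1-\gamma}}{16}.
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor\gamma\log_2T\rfloor$, $n=m+2$ and $x=256^{1/\gamma}$. Then $e^x\leq T$ and $x^{n/4}=(2^n)^{2/\gamma}\geq T^2$. For $Z\sim\Bino(n,1/n)$, Markov's inequality gives
\begin{align}
\Prob(Z\geq n/4)\leq\frac{\E[x^Z]}{T^2}=\frac{1}{T^2}\Big(1+\frac{x-1}{n}\Big)^n\leq\frac{e^{x-1}}{T^2}<\frac{1}{2T}.
\label{eq:markov}
\end{align}

Condition on $Y_1=\dots=Y_m=0$, an event of probability $2^{-m}\geq T^{-\gamma}$. A given round can be the $(m+1)$-st pull of arm $1$ only if the dataset has a single one among $n$ entries and the fresh count $Z$ is at least $n/4$. By~\eqref{eq:markov} and a union bound over the $T$ rounds, with conditional probability at least $1/2$ there is no such round. In that case $N_2\geq T-m\geq T-\log_2T\geq T/2$. Hence, by~\eqref{eq:regret},
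\[
\E[R(T)]=\frac14\,\E[N_2]\geq\frac14\cdot T^{-\gamma}\cdot\frac12\cdot\frac T2=\frac{T^{1-\gamma}}{16}.\qedhere
\]
\end{proof}

The proof does not ask when the $m$-th pull of arm $1$ occurs, or whether it occurs at all. A run that never reaches the unlucky history and a run that never leaves it both pull arm $1$ at most $m$ times. This is why the stopping time, the case analysis and the geometric distribution are not needed. The only property of resampling that we used is that $\E[x^Z]$ stays bounded as zeros accumulate. Choosing $x$ from $\gamma$ then produces the condition on $T$ directly.

\subsection{Larger Pseudo-counts}
\label{sec:general}
Vaswani et al.\ remark that their bound extends to any constant number of pseudo-examples. The proof above also allows this number to grow with the horizon.

\begin{proposition}
\label{prop:general}
Let $0<\mu_2<\mu_1<1$, $\alpha_0\geq1$, $\beta_0\geq0$ and $q=1/(1-\mu_1)$. For every $\gamma\in(0,1)$ and every horizon $T\geq\exp(\alpha_0\,q^{2/(\gamma\mu_2)})$,
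\[
\E[R(T)]\geq\frac{\mu_1-\mu_2}{2}\cdot\frac{T-\log_qT}{T^{\gamma}}.
\]
\end{proposition}
\begin{proof}
Only the values of $m$, $n$ and $x$ change. Appendix~\ref{app:general} carries out the substitution.
\end{proof}

For fixed means, the regret is therefore $T^{1-o(1)}$ whenever $1\leq\alpha_0=o(\log T)$, whatever the value of $\beta_0$.

\subsection{Tightness of the Lower Bound}
\label{sec:ub}
For $T>e^{256}$, we may take $\gamma=\log256/\log\log T$ in Theorem~\ref{thm:lb}. This gives
\[
\E[R(T)]\geq\tfrac1{16}\,T^{1-\log256/\log\log T}.
\]
The next theorem shows that this rate is correct up to the constant in the exponent.

\begin{theorem}
\label{thm:ub}
In the setting of Theorem~\ref{thm:lb}, $\E[R(T)]=O\big(T^{1-1/(64\log\log T)}\big)$.
\end{theorem}
\begin{proof}
The complete argument is in Appendix~\ref{app:ub}. While the dataset has size $n$, NPB pulls arm $2$ at most $n^n$ times in expectation, and the probability that it does so at all is exponentially small in $n$. We use the first estimate for small $n$ and the second for large $n$.
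\end{proof}

It follows that a horizon doubly exponential in $1/\gamma$ is necessary. Indeed, take $T=\lfloor\exp(e^{1/(128\gamma)})\rfloor$ and let $\gamma\to0$. Then $T^\gamma\to\infty$, and Theorem~\ref{thm:ub} gives $\E[R(T)]=O(T^{1-2\gamma})=o(T^{1-\gamma})$.

\section{Discussion}
We derived the near-linear regret of NPB from one observation: about $\gamma\log_2T$ initial zeros occur with probability at least $T^{-\gamma}$, and they are likely to keep the best arm out of play until the horizon. Two questions are left open here. What is the best constant in the exponent in Section~\ref{sec:ub}? How does the regret behave when $\alpha_0=c\log T$, as $c$ varies? The second lies between Proposition~\ref{prop:general} and the result of Kveton et al.~\cite{kveton}, who obtain logarithmic regret by adding new pseudo-examples after every pull.

\begin{thebibliography}{9}
\bibitem{chernoff}
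H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{eckles}
D.~Eckles and M.~Kaptein. Thompson sampling with the online bootstrap. arXiv:1410.4009, 2014.

\bibitem{hao}
B.~Hao, Y.~Abbasi-Yadkori, Z.~Wen, and G.~Cheng. Bootstrapping upper confidence bound. In \emph{NeurIPS}, 2019. arXiv:1906.05247.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{kveton}
B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh, and T.~Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. In \emph{ICML}, 2019. arXiv:1811.05154.

\bibitem{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

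\bibitem{osband}
I.~Osband and B.~Van Roy. Bootstrapped Thompson sampling and deep exploration. arXiv:1507.00300, 2015.

\bibitem{vaswani}
S.~Vaswani, B.~Kveton, Z.~Wen, A.~Rao, M.~Schmidt, and Y.~Abbasi-Yadkori. New insights into bootstrapping for bandits. arXiv:1805.09793, 2018.

\bibitem{wan}
R.~Wan, H.~Wei, B.~Kveton, and R.~Song. Multiplier bootstrap-based exploration. In \emph{ICML}, 2023. arXiv:2302.01543.
\end{thebibliography}

\appendix
\section{Proof for Proposition~\ref{prop:general}}
\label{app:general}
Let $m=\lfloor\gamma\log_qT\rfloor$, $n=m+\alpha_0+\beta_0$ and $x=q^{2/(\gamma\mu_2)}$. By assumption, $e^{\alpha_0x}\leq T$. Since $n\geq m+1$, we also have $x^{\mu_2n}=(q^n)^{2/\gamma}\geq T^2$. For $Z\sim\Bino(n,\alpha_0/n)$, Markov's inequality gives
\[
\Prob(Z\geq\mu_2n)\leq\frac1{T^2}\Big(1+\frac{\alpha_0(x-1)}{n}\Big)^n\leq\frac{e^{\alpha_0(x-1)}}{T^2}<\frac1{2T}.
\]
The event $Y_1=\dots=Y_m=0$ has probability $q^{-m}\geq T^{-\gamma}$. Given this event, each round is the $(m+1)$-st pull of arm $1$ with probability below $1/(2T)$. By a union bound, $\Prob(N_2\geq T-m)\geq T^{-\gamma}/2$. The claim follows from~\eqref{eq:regret}, because $N_2\geq0$ and $m\leq\log_qT$. \qed

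\section{Proof for Theorem~\ref{thm:ub}}
\label{app:ub}
For $n\geq2$, let $W_n$ be the number of rounds in which the dataset has size $n$ and arm $2$ is pulled. Then $N_2=\sum_{n\geq2}W_n$. We bound $\E[W_n]$ in two ways.

First, the dataset always contains a one. In each round at size $n$, we thus have $Z=n$ with conditional probability at least $n^{-n}$. When this happens, arm $1$ is pulled and the dataset grows. Therefore $\E[W_n]\leq n^n$.

Second, we use Hoeffding's inequality~\cite{hoeffding}: the average of $n$ independent variables in $[0,1]$ falls at least $\epsilon>0$ below its mean with probability at most $e^{-2n\epsilon^2}$. At size $n$, the fraction of ones in the dataset is
\[
p_n=\frac{1+0+Y_1+\dots+Y_{n-2}}{n},
\]
which is such an average and has mean $1/2$. Hence $\Prob(p_n\leq3/8)\leq e^{-n/32}$. For $W_n$ to be positive, NPB must reach size $n$ and its first count at that size must satisfy $Z/n<1/4$. Given any sequence $(Y_i)$ with $p_n>3/8$, this has probability at most $e^{-n/32}$, again by Hoeffding's inequality. As $W_n\leq T$, we obtain $\E[W_n]\leq2Te^{-n/32}$.

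For any integer $k\geq2$, the two estimates and~\eqref{eq:regret} give
\[
\E[R(T)]\leq\frac14\sum_{n=2}^kn^n+\frac T2\sum_{n>k}e^{-n/32}\leq\frac{k^{k+1}}4+16\,Te^{-k/32}.
\]
For large $T$, choose $k=\lfloor\log T/(2\log\log T)\rfloor$. Then $2\leq k\leq\log T$, so $k^k\leq(\log T)^k\leq\sqrt T$ and
\[
\E[R(T)]\leq\frac{\sqrt T\log T}{4}+16\,e^{1/32}\,T^{1-1/(64\log\log T)}.
\]
The second term dominates as $T\to\infty$. \qed

\end{document}
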